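\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\peven}{\ensuremath{\Diamond}}
\newcommand{\podd}{\ensuremath{\square}}
\newcommand{\ver}{\mathsf{ver}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Test}{\mathsf{Test}}

\title{On-The-Fly Solving of Parity Games with a Small Dominion in
Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
On-the-fly solvers try to find the winner of a designated vertex while
exploring only part of a parity game. If the vertex lies in a dominion of $k$
vertices, then $k$ well-chosen exploration steps suffice. Yet a solver that
explores vertex by vertex, and waits until the explored part determines the
winner, can need $2^{\Omega(k)}$ steps. We show that this exponential cost can
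be avoided when the bound $k$ is known. Given $k$ and the number $d$ of
priorities, our deterministic algorithm names a player who has no dominion of
at most $k$ vertices containing the designated vertex. It thus identifies the
winner whenever the bound holds. It runs in time $d^{2^{O(\sqrt{\log k})}}$,
regardless of the size and out-degree of the game. For fixed $d$ and
$\varepsilon>0$, it can be set to explore polynomially many vertices in $k$,
in time $2^{O(k^\varepsilon)}$. The algorithm neither finds the dominion nor
checks the bound; both tasks need exponential exploration in the worst case.
\end{abstract}

\section{Introduction}

Parity games are played by two players, $\peven$ and $\podd$, on a directed
graph whose vertices carry priorities. Many problems in model checking,
equivalence checking and synthesis come down to asking who wins one vertex
$v_0$ of such a game. An explicitly given game can be solved in
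quasi-polynomial time~\cite{Calude}, and recent preprints give polynomial
algorithms, see~\cite{Comin}. In verification, however, the game is generated
from a specification, and it is often too large to be generated in full.

Laveaux, Wesselink and Willemse~\cite{LWW} therefore interleave exploration and
solving. They characterise exactly when a partly explored, or
\emph{incomplete}, game determines the winner of $v_0$, and their experiments
show that this can happen very early. Their theory holds for every exploration
order, and does not say which order to use. If vertices are explored one at a
time, the luckiest order explores a smallest \emph{dominion} containing $v_0$:
a set within which the winner can stay and win. Let $k^*$ be its size. We ask
how close to $k^*$ a solver can get without luck.

For solvers that wait until the winner is determined, the answer is
discouraging. They may have to explore $2^{\Omega(k^*)}$ vertices
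(Proposition~\ref{prop:exponential}). In this paper we show that this is the
cost of \emph{finding} a small dominion, and that it is much cheaper to learn
\emph{whose} it is.

Call a player a \emph{$k$-verdict} if her opponent has no dominion of at most
$k$ vertices that contains $v_0$. If $k\ge k^*$, the only $k$-verdict is the
winner of $v_0$. Our main result (Theorem~\ref{th:main} and
Corollary~\ref{cor:bounds}) is a deterministic algorithm that computes a
$k$-verdict for any game with $d$ priorities in time
\[
  d^{2^{O(\sqrt{\log k})}} = d^{k^{o(1)}}.
\]
For fixed $d$ and $\varepsilon>0$, another setting of its parameter explores
only $k^{O(1)}$ vertices and takes time $2^{O(k^\varepsilon)}$. When no bound on
$k^*$ is known, we obtain a solver whose answer becomes correct within the same
bounds in $k^*$ and then stays correct, although the solver cannot tell when
this has happened (Corollary~\ref{cor:anytime}).

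The reason that a size bound helps is classical. Any two dominions for opposite
players that are still possible around $v_0$ share an unexplored vertex. So by
exploring one small candidate of one player, we make progress against all
candidates of the other, and $k^2$ vertices suffice
(Proposition~\ref{prop:quadratic}). But this requires finding a small candidate,
and exhaustive search takes time exponential in $k$. Our contribution is a way
around that search. We build a hierarchy of partial solvers. The one at level
$j$ returns a short list that contains $s^j$ vertices, or an unexplored vertex,
of every small candidate of one player. Each level makes at most $s$ guesses,
and what it guesses are whole lists of the level below.

\paragraph{Related Work.}
Local algorithms for Boolean equation systems and parity games
include~\cite{LiuSmolka,StevensStirling,FriedmannLange}. They are correct on
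every game, so the exponential bound applies to them. The notion of a verdict
is modelled on the \emph{dominion separation} of Parys~\cite{Parys}, see
also~\cite{JurdzinskiMorvan}. Those algorithms separate the small dominions of
the two players, but they read the whole game. Restricting them to the vertices
within distance $k$ of $v_0$ still leaves exponentially many vertices. We know
of no earlier algorithm for verdicts whose running time is subexponential in
$k$ and independent of the size of the game, even for acyclic games.

The $k^2$ bound adapts the argument of Blum and Impagliazzo~\cite{BlumImpagliazzo},
found independently by Hartmanis and Hemachandra and by Tardos, that decision
tree depth is at most quadratic in certificate complexity. Proof-number
search~\cite{Allis} rests on a similar intersection property for game trees.
On acyclic graphs, the proof numbers it needs are NP-hard to compute~\cite{Gao}.

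Our construction uses several known devices. Separating
automata~\cite{Calude,Czerwinski} remove cycles. We set aside frequent vertices,
as is done with frequent queries in~\cite{ImpagliazzoRudich,BarakMahmoody}. We
use $k+1$ disjoint sets as in sunflower arguments~\cite{ErdosRado}, and we count
rounds as in the weighted majority algorithm~\cite{LittlestoneWarmuth}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:incomplete} describes
the exploration model and determines how many vertices must be explored.
Section~\ref{sec:solving} constructs the partial solvers, and
Section~\ref{sec:results} derives the main results from them.

\section{Preliminaries}\label{sec:prelim}

We write $\alpha$ and $\omega$ for players, and $\bar\alpha$ for the opponent of
$\alpha$. Logarithms have base~$2$. Throughout, $k\ge 2$ and $d\ge 2$ are
integers.

\begin{definition}
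A \emph{parity game} $G=(V,E,p,(V_\peven,V_\podd))$ with $d$ priorities consists
of a finite directed graph $(V,E)$, a function $p\colon V\to\{0,\dots,d-1\}$, and
a partition of $V$ into the vertices owned by $\peven$ and those owned by
$\podd$.
\end{definition}

\paragraph{Plays and strategies.}
A \emph{play} is a maximal path, in which the owner of each vertex picks the
next one. A finite play ends in a \emph{sink}, a vertex without successors, and
the owner of that sink loses. An infinite play is won by $\peven$ if the least
priority seen infinitely often is even, and by $\podd$ if it is odd. A
\emph{positional strategy} for $\alpha$ fixes a successor for each of her
vertices that is not a sink. Each vertex is won by exactly one player, and
positional strategies suffice~\cite{Zielonka}.

\paragraph{Dominions.}
A set $D\subseteq V$ is an \emph{$\alpha$-dominion} if $\alpha$ has a positional
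strategy under which all plays that start in $D$ stay in $D$ and are won by her.
In particular, $D$ contains all successors of its vertices that are owned by
$\bar\alpha$. We fix a vertex $v_0$, and let $k^*$ be the least size of a
dominion containing it. A dominion is \emph{small} if it contains $v_0$ and has
at most $k$ vertices.

\paragraph{Separating automata.}
We use the following known result.

\begin{lemma}[see~\cite{JurdzinskiLazic} and~\cite{Czerwinski}, Theorem~2.2 and
Section~4.1]\label{lem:separator}
Let $h=\lceil d/2\rceil$. There is a deterministic automaton over
$\{0,\dots,d-1\}$, with states $Q$, initial state $q_0$, transition function
$\delta$ and an absorbing state $\bot$, such that
$|Q|\le 1+2k\binom{\lceil\log k\rceil+h+1}{h}$ and:
\begin{enumerate}[label=(\alph*)]
\item it never reaches $\bot$ on the priorities along a path in a graph that has
at most $k$ vertices and in which the least priority of every cycle is even;
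\item it reaches $\bot$ on every infinite word in which the least priority that
occurs infinitely often is odd.
\end{enumerate}
It can be built in time polynomial in $d$ and the bound on $|Q|$.
\end{lemma}

The statement in~\cite{Czerwinski} concerns greatest priorities, placed on edges,
and infinite paths. To obtain the form above, give every edge leaving $x$ the
priority $2h-p(x)$, and add an even self-loop to each sink. The bound on $|Q|$ is
$d^{O(\log k)}$, and it is polynomial in $k$ for fixed $d$.

\section{Exploring Incomplete Parity Games}\label{sec:incomplete}

A solver is given $k$, $d$ and the vertex $v_0$ of an unknown game $G^*$. It may
\emph{explore} any vertex it has seen. This reveals the owner and priority of the
vertex, and lets the solver list its successors. Listing one successor and
comparing two vertex names each take unit time. We record the solver's knowledge
in an incomplete parity game, in the sense of~\cite{LWW}.

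\begin{definition}
At any point of an exploration, the \emph{incomplete parity game} is
$\Game=(G,I)$. The game $G$ has as its vertex set $V$ all vertices seen so far,
and as its edges those of $G^*$ that leave explored vertices. The set
$I\subseteq V$ consists of the unexplored, or \emph{incomplete}, vertices.
\end{definition}

Say that $v_0$ is \emph{decided} if it has the same winner in all games that are
consistent with the exploration. Theorem~1 of~\cite{LWW} characterises this in
terms of safe sets. In our model it says that $v_0$ is decided exactly when it
lies in a dominion all of whose vertices have been explored. So the luckiest
order decides $v_0$ in $k^*$ steps. No strategy can guarantee anything close to
this.

\begin{proposition}\label{prop:exponential}
For every $k$ there is a family of games with $k^*=k$ and out-degree at most two
on which every exploration strategy, even a randomised one, needs at least
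$2^{k-2}$ expected steps in the worst case before $v_0$ is decided.
\end{proposition}
\begin{proof}
Take a complete binary tree with root $v_0$ and $2^{k-1}$ leaves, in which all
vertices are owned by $\peven$ and have priority $0$. Player $\podd$ wins this
game. Now add a self-loop to one leaf, chosen uniformly at random. Then $\peven$
wins $v_0$, and her smallest dominion containing $v_0$ is the path of $k$
vertices to that leaf. Until this leaf is explored, the strategy behaves as it
does on the tree without a loop, and $v_0$ is not decided. On average it
therefore explores at least half of the leaves.\qed
\end{proof}

The same games show that it takes exponentially many steps to find a small
dominion, or to check that one exists. We therefore ask for less.

\begin{definition}
A player $\omega$ is a \emph{$k$-verdict} for $G^*$ if there is no small
$\bar\omega$-dominion in $G^*$.
\end{definition}

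The winner of $v_0$ is always a $k$-verdict. If $k\ge k^*$, she is the only one.

\begin{example}
In the games of Proposition~\ref{prop:exponential}, explore any $k+1$ vertices.
Player $\peven$ can steer the play from $v_0$ to each of them, so a
$\podd$-dominion containing $v_0$ would contain them all. Hence $\peven$ is a
$k$-verdict, whether or not the loop has been seen.\qed
\end{example}

From now on we assume that no vertex has more than $k$ successors. This loses no
generality. When an explored vertex of $\alpha$ turns out to have a $(k+1)$-st
successor, we treat it as a sink owned by $\bar\alpha$. Such a vertex lies in no
small $\bar\alpha$-dominion, and the change does not harm $\alpha$. All small
dominions are thus preserved, so a $k$-verdict for the changed game is one for
$G^*$. Our algorithms never use the owner or priority of an incomplete vertex.

\paragraph{The unfolding.}
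We reason about $\Game$ through an acyclic game. Take the automaton of
Lemma~\ref{lem:separator}, and put $T=k|Q|$.

\begin{definition}
The \emph{unfolding} of $\Game$ has \emph{nodes}
$u=(x,q,t)\in V\times Q\times\{0,\dots,T\}$. We say that $u$ lies \emph{over} the
vertex $\ver(u)=x$ and has \emph{clock} $t$. Nodes over $I$ have no successors.
For $x\notin I$:
\begin{itemize}
\item if $q=\bot$, then $u$ is owned by $\peven$ and has no successors;
\item if $q\ne\bot$ and $t=T$, then $u$ is owned by $\podd$ and has no
successors;
\item otherwise $u$ has the same owner as $x$, and has a successor
$(y,\delta(q,p(x)),t+1)$ for every successor $y$ of $x$.
\end{itemize}
The \emph{root} is $u_0=(v_0,q_0,0)$.
\end{definition}

There are $A=|Q|(T+1)$ nodes over each vertex. We always measure sets by their
number of vertices, never by their number of nodes. This keeps the size bound at
$k$, although $A$ may be quasi-polynomial in $k$.

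Our solvers will provisionally declare some nodes to be won by one player. A
\emph{context} $\lambda$ consists of a set $\dom(\lambda)\subseteq V$ and a label
$\lambda(u)\in\{\peven,\podd\}$ for every node $u$ over $\dom(\lambda)$. We write
$\emptyset$ for the empty context. The next definition describes the nodes that a
player may still hope to win without leaving a set $P$.

\begin{definition}\label{def:win}
Let $P\subseteq V$ and let $\lambda$ be a context. The set $\Win_\alpha(P,\lambda)$
is defined by induction on decreasing clocks. It contains $u$ iff $\ver(u)\in P$
and one of the following holds:
\begin{enumerate}[label=(\arabic*)]
\item $\ver(u)\in\dom(\lambda)$ and $\lambda(u)=\alpha$;
\item $\ver(u)\in I\setminus\dom(\lambda)$;
\item $\ver(u)\notin I\cup\dom(\lambda)$, and either $\alpha$ owns $u$ and some
successor of $u$ is in $\Win_\alpha(P,\lambda)$, or $\bar\alpha$ owns $u$ and all
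its successors are.
\end{enumerate}
\end{definition}

Safe sets make the worst assumption about incomplete vertices. Clause~(2) makes
the best one, for both players.

\begin{lemma}\label{lem:unfold}
If $D$ is a small $\alpha$-dominion in $G^*$, then
$u_0\in\Win_\alpha(D\cap V,\emptyset)$ at every point of the exploration.
\end{lemma}
\begin{proof}
Let $\sigma$ be a positional strategy that witnesses that $D$ is a dominion. Let
$Z$ be the set of nodes reachable from $u_0$ when $\alpha$ follows $\sigma$. All
of them lie over $D\cap V$. We show that each node $u=(x,q,t)\in Z$ with
$x\notin I$ and without successors is owned by $\bar\alpha$. Then
$Z\subseteq\Win_\alpha(D\cap V,\emptyset)$ follows by induction on decreasing
clocks.
\begin{itemize}
\item Case $q=\bot$. If $\alpha=\peven$, then the least priority of every cycle
in $D$ that is consistent with $\sigma$ is even, contradicting
Lemma~\ref{lem:separator}(a). So $\alpha=\podd$, and $u$ is owned by $\peven$.
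\item Case $q\ne\bot$ and $t=T$. The path from $u_0$ to $u$ has more than $k|Q|$
nodes, so it repeats a pair of a vertex and a state. Repeating the part in
between forever gives a play consistent with $\sigma$ on which $\bot$ is never
reached. By Lemma~\ref{lem:separator}(b), $\peven$ wins this play. So
$\alpha=\peven$, and $u$ is owned by $\podd$.
\item Otherwise $x$ is a sink of $G^*$. Since $x\in D$, it is owned by
$\bar\alpha$.\qed
\end{itemize}
\end{proof}

If time is no concern, this already settles how much must be explored. The upper
bound below is the certificate argument of~\cite{BlumImpagliazzo}.

\begin{proposition}\label{prop:quadratic}
A $k$-verdict can be computed by exploring at most $k^2$ vertices. Every
deterministic algorithm for $k$-verdicts explores $\Omega(k^2)$ vertices in the
worst case.
\end{proposition}
\begin{proof}
Suppose that $u_0$ is in both $\Win_\peven(P,\emptyset)$ and
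$\Win_\podd(P',\emptyset)$. By clause~(3), a node in both sets that is not over
$I$ has a successor in both sets. Clocks increase, so
$P\cap P'\cap I\ne\emptyset$.

Now repeatedly search for a set $P$ with $|P|\le k$ and
$u_0\in\Win_\peven(P,\emptyset)$. If there is none, return $\podd$, which is
correct by Lemma~\ref{lem:unfold}. After each of the first $k$ successful
searches, explore $P\cap I$. After the next one, return $\peven$. This is correct
because a small $\podd$-dominion would meet all $k+1$ sets $P\cap I$, and these
are pairwise disjoint.

For the lower bound, let $k\ge4$ and $r=\lfloor\log k\rfloor-2$. Take a complete
binary tree of depth $2r$ whose inner levels belong to the players in turn. Each
leaf is owned by $\peven$, has priority $0$, and may or may not have a self-loop.
The winner has a dominion of at most $2(1+2+\dots+2^r)\le k$ vertices containing
the root, so the verdict must be the winner. By induction, an adversary can keep
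both winners of a subtree possible until its last leaf is explored: she lets the
owner of its root lose the child that is finished first. So all $4^r>k^2/64$
leaves must be explored.\qed
\end{proof}

An exhaustive search for $P$ takes time exponential in $k$. The rest of the paper
shows how to avoid it.

\section{On-the-fly Solving}\label{sec:solving}

In this section the incomplete game $\Game$ is fixed, and nothing is explored. We
also fix an integer $s$ with $2\le s\le 2k$, and put
\[
  m_0=\max(A,256k),\qquad m_{j+1}=m_j^{27}.
\]
We have not tried to optimise the constants.

\subsection{Partial Solvers}

A partial solver names a presumed winner and a short list of vertices. The
presumption may be wrong, but only if the other player relies heavily on the
list.

\begin{definition}\label{def:solver}
A set $L\subseteq V$ \emph{$j$-catches} a set $P\subseteq V$ if
$P\cap L\cap I\ne\emptyset$ or $|P\cap L|\ge s^j$. A \emph{level-$j$ solver} maps
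a node $u$ and a context $\lambda$ to a player $\omega$ and a \emph{list}
$L\subseteq V\setminus\dom(\lambda)$ such that:
\begin{enumerate}[label=(\arabic*)]
\item $|L|\le m_j$;
\item $L$ $j$-catches every $P\subseteq V$ with $|P|\le k$ and
$u\in\Win_{\bar\omega}(P,\lambda)$.
\end{enumerate}
\end{definition}

If $\ver(u)\in\dom(\lambda)$, then $(\lambda(u),\emptyset)$ is a correct answer at
every level, and all our solvers return it. In the remaining case, let
$\Solve_0(u,\lambda)$ return $(\peven,\{\ver(u)\})$. This is a level-$0$ solver,
because $u\in\Win_\podd(P,\lambda)$ implies $\ver(u)\in P$.

Assume now that we have a level-$j$ solver $\Solve_j$, and write $m=m_j$. We
construct $\Solve_{j+1}$ in two steps.

\subsection{Tests}

A test concedes a set $F_\peven$ to $\peven$ and a set $F_\podd$ to $\podd$. It
then labels the nodes over a third set $K$, the \emph{kernel}, using $\Solve_j$ to
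look ahead.

Formally, let $K\subseteq V\setminus\dom(\lambda)$ contain $\ver(u)$, and let
$F_\peven$ and $F_\podd$ be disjoint from $K\cup\dom(\lambda)$. These two sets may
overlap. The procedure $\Test(u,\lambda,K,F_\peven,F_\podd)$ is as follows.
\begin{enumerate}
\item Extend $\lambda$ to a context $\lambda'$. Label the nodes over
$F_\peven\cup K$ with $\peven$, and those over $F_\podd\setminus F_\peven$ with
$\podd$.
\item Process the nodes $w$ over $K\setminus I$ in order of decreasing clock. Call
$\Solve_j(w',\lambda')$ for every successor $w'$ of $w$. If one of these calls
names the owner of $w$, set $\lambda'(w)$ to that owner. Otherwise set it to the
other player.
\item Return the player $\lambda'(u)$, together with the lists of all calls.
\end{enumerate}
A test makes at most $kA|K|$ calls. Each of its lists is disjoint from
$\dom(\lambda)\cup K\cup F_\peven\cup F_\podd$.

\begin{lemma}\label{lem:test}
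Suppose that the test returns $\bar\alpha$. Let $P$ satisfy $|P|\le k$ and
$u\in\Win_\alpha(P,\lambda)$, and let $P$ be disjoint from $F_{\bar\alpha}$ and
from $K\cap I$. Then one of the lists of the test $j$-catches $P$.
\end{lemma}
\begin{proof}
Consider the nodes over $K$ that are in $\Win_\alpha(P,\lambda)$ and end up with
label $\bar\alpha$. The node $u$ is one of them. Let $w$ be one with the greatest
clock. Since $\ver(w)\in P\cap K$, it is not in $I\cup\dom(\lambda)$. So $w$ is
processed in step~2, and it satisfies clause~(3) of Definition~\ref{def:win}.

If $\alpha$ owns $w$, then some successor of $w$ is in $\Win_\alpha(P,\lambda)$,
and all calls for $w$ named $\bar\alpha$. If $\bar\alpha$ owns $w$, then all its
successors are in $\Win_\alpha(P,\lambda)$, and some call named $\bar\alpha$.
Either way, there is a successor $w'\in\Win_\alpha(P,\lambda)$ whose call returned
a pair $(\bar\alpha,L)$. Let $\lambda'$ be the context of that call.

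We claim that every $z\in\Win_\alpha(P,\lambda)$ with a greater clock than $w$ is
in $\Win_\alpha(P,\lambda')$. We use induction on decreasing clocks, and note that
$\ver(z)\in P$.
\begin{itemize}
\item Case $\ver(z)\in\dom(\lambda)$. Then $\lambda'(z)=\lambda(z)=\alpha$.
\item Case $\ver(z)\in K$. Then $\ver(z)\notin I$, so $z$ was processed before
$w$. By the choice of $w$, its label is $\alpha$.
\item Case $\ver(z)\in F_\peven\cup F_\podd$. Then
$\ver(z)\in F_\alpha\setminus F_{\bar\alpha}$, so its label is $\alpha$.
\item Otherwise $\ver(z)\notin\dom(\lambda')$. Clause~(2) carries over directly,
and clause~(3) carries over by the induction hypothesis.
\end{itemize}
In particular $w'\in\Win_\alpha(P,\lambda')$. By Definition~\ref{def:solver}, $L$
$j$-catches $P$.\qed
\end{proof}

\subsection{Hypotheses}

We first explain the idea. If $\alpha$ loses a test, then one of its lists holds
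$s^j$ vertices of her unknown set $P$, or an incomplete one. We guess which list
this is, concede it to her, and test again. The new lists avoid the conceded one,
so $s$ correct guesses account for $s^{j+1}$ vertices. We do this for both players
at once. Two difficulties arise.

First, Lemma~\ref{lem:test} needs $P$ to avoid what is conceded to the opponent.
So we test against $k+1$ disjoint guesses for the opponent. These exist if no
vertex occurs in many guesses. Vertices that do are moved to the kernel.

Second, the union of all guessed lists is far too large to return. So we only
guess lists inside a set $U$, which will be the output. The possibility that $P$
meets a list outside $U$ is covered by one further case, in which all vertices of
the lists outside $U$ are conceded together. This accounts for just one vertex of
$P$, but it involves no choice of a list. Vertices that are often conceded in this
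way are moved to $U$.

\begin{definition}
A \emph{hypothesis} is a tuple $h=(B,b,C,c)$ with $B,C\subseteq V$ and integers
$b,c\ge0$. We call $B$ its \emph{inner set} and $C$ its \emph{outer set}. A set
$P$ \emph{fits} $h$ if $|P\cap B|\ge b\,s^j$ and $|P\cap C|\ge c$. The
\emph{weight} of $h$ is $(4m^{10})^{-b}\,4^{-c}$. Given $K$ and $U$, its
\emph{conceded set} is $F(h)=(B\setminus K)\cup(C\setminus U)$.
\end{definition}

Let $\ver(u)\notin\dom(\lambda)$. The procedure $\Solve_{j+1}(u,\lambda)$ starts
with $K=U=\{\ver(u)\}$. It keeps a multiset $H_\alpha$ of hypotheses for each
player, which initially holds only $(\emptyset,0,\emptyset,0)$. It repeats the
following round.
\begin{enumerate}
\item For each player $\alpha$, let $\mu_\alpha$ be the probability distribution
on $H_\alpha$ that is proportional to the weights. Add to $K$ every vertex that,
under $\mu_\peven$ or $\mu_\podd$, lies in the inner set with probability at least
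$m^{-3}$. Add to $U$ every vertex that, under $\mu_\peven$ or $\mu_\podd$, lies in
the outer set with probability at least $m^{-13}$.

\item Run $\Test(u,\lambda,K,F(h_\peven),F(h_\podd))$ for every pair
$(h_\peven,h_\podd)\in H_\peven\times H_\podd$. If it returns $\bar\alpha$, we say
that $h_\alpha$ \emph{loses to} $h_{\bar\alpha}$.

\item Select a player $\alpha$ whose hypothesis loses with probability at least
$1/2$ under $\mu_\peven\times\mu_\podd$. Call $h\in H_\alpha$ \emph{beaten} if the
hypotheses it loses to have probability at least $1/4$ under $\mu_{\bar\alpha}$.

\item For each beaten $h=(B,b,C,c)$, choose $h_0,\dots,h_k\in H_{\bar\alpha}$, not
necessarily distinct, such that $h$ loses to each of them and
$F(h_i)\cap F(h_{i'})=\emptyset$ for $i\ne i'$. Let $\mathcal L$ consist of the
lists of these $k+1$ tests. Replace $h$ by the following \emph{children}:
\begin{align*}
 &\bigl(B\cup(L\cap U),\ b+1,\ C,\ c\bigr)
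   &&\text{for each $L\in\mathcal L$ (inner children),}\\
 &\bigl(B,\ b,\ C\cup\textstyle\bigcup_{L\in\mathcal L}(L\setminus U),\ c+1\bigr)
   &&\text{(the outer child).}
\end{align*}
Discard the inner children if $b+1=s$, and the outer child if $c+1>k$.

\item If $H_\alpha$ is empty, return $(\bar\alpha,U)$.
\end{enumerate}

The sets $K$ and $U$ only grow. Every inner set is contained in $U$, and hence so
is $K$. None of the sets involved meets $\dom(\lambda)$. Thus each $F(h)$ is
disjoint from $K\cup\dom(\lambda)$, as the tests require.

\begin{lemma}\label{lem:sizes}
The choice in step~4 can always be made greedily. The procedure returns within
$m^2$ rounds, and throughout we have $|K|\le m^7$ and $|U|\le m^{27}$.
\end{lemma}
\begin{proof}
We use that $A\le m$, $k\le m/256$ and $s\le2k$. We first consider only the first
$m^2$ rounds.

An inner set is contained in a union of at most $s$ lists, so it has at most
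$sm\le m^2/4$ vertices. Under either distribution, at most $m^5/4$ vertices can
therefore lie in the inner set with probability at least $m^{-3}$. Hence
\[
  |K|\le 1+m^2\cdot 2\cdot m^5/4\le m^7 .
\]
It follows that $|\mathcal L|\le(k+1)kA|K|\le m^{10}$ in step~4. An outer set has
been enlarged at most $k$ times, so it has at most $km^{11}\le m^{12}/4$ vertices.
As before, we get
\[
  |U|\le 1+m^2\cdot2\cdot m^{25}/4\le m^{27}.
\]

Next, suppose that $h$ is beaten and that $h_0,\dots,h_{i-1}$ have been chosen,
with $i\le k$. In each conceded set, the part $B\setminus K$ lies inside $U$ and
the part $C\setminus U$ lies outside $U$. So two conceded sets can only meet in
parts of the same kind. By step~1 and the union bound, the probability under
$\mu_{\bar\alpha}$ that $F(h')$ meets one of $F(h_0),\dots,F(h_{i-1})$ is at most
\[
  k\Bigl(\frac{m^2}{4}\,m^{-3}+\frac{m^{12}}{4}\,m^{-13}\Bigr)
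  =\frac{k}{2m}<\frac14 .
\]
Since $h$ is beaten, a suitable $h_i$ exists.

It remains to bound the number of rounds. Let $\beta$ be the probability under
$\mu_\alpha$ of being beaten. Then $1/2\le\beta+(1-\beta)/4$, so $\beta\ge1/3$.
Because $|\mathcal L|\le m^{10}$, the children of a hypothesis together have at
most half of its weight. Each round thus multiplies the total weight of the
selected player's hypotheses by at most $5/6$, and leaves the other total
unchanged. Both totals start at $1$.

Suppose that $m^2$ rounds pass without a return. Then some player was selected at
least $m^2/2$ times and still has a hypothesis, so
\[
  (5/6)^{m^2/2}\ge(4m^{10})^{-s}\,4^{-k}.
\]
As $\log(6/5)>1/4$, this gives
\[
  m^2/8\le s(2+10\log m)+2k\le 26k\log m\le\tfrac{26}{256}\,m^2,
\]
which is false.\qed
\end{proof}

\begin{proposition}\label{prop:step}
$\Solve_{j+1}$ is a level-$(j+1)$ solver.
\end{proposition}
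\begin{proof}
Let it return $(\bar\alpha,U^*)$, so that $H_\alpha$ is empty at the end. By
Lemma~\ref{lem:sizes}, $|U^*|\le m_{j+1}$. Let $|P|\le k$ and
$u\in\Win_\alpha(P,\lambda)$, and suppose that $U^*$ does not $(j+1)$-catch $P$.
Since $U$ only grows, at all times
\begin{equation}\label{eq:uncaught}
  P\cap U\cap I=\emptyset\qquad\text{and}\qquad|P\cap U|<s^{j+1}.
\end{equation}
We show that $P$ always fits some hypothesis in $H_\alpha$, which is a
contradiction.

Clearly $P$ fits the initial hypothesis. Suppose that $P$ fits $h=(B,b,C,c)$ and
that $h$ is replaced in step~4. The $k+1$ sets $F(h_i)$ are pairwise disjoint, so
$P$ avoids one of them. By~\eqref{eq:uncaught} and $K\subseteq U$, it also avoids
$K\cap I$. Lemma~\ref{lem:test} then gives a list $L\in\mathcal L$ that
$j$-catches $P$. This list is disjoint from $K\cup F(h)$, and therefore from $B$
and from $C\setminus U$.
\begin{itemize}
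\item Case $P\cap L\not\subseteq U$. A vertex of $(P\cap L)\setminus U$ is not in
$C$, but it is in the outer set of the outer child. So $P$ fits that child. Then
$c+1\le|P|\le k$, so the child is not discarded.
\item Case $P\cap L\subseteq U$. By~\eqref{eq:uncaught}, $P\cap L\cap I=\emptyset$.
Hence $|P\cap L\cap U|\ge s^j$. Since $L$ is disjoint from $B$, the set $P$ fits
the inner child for $L$. Then $(b+1)s^j\le|P\cap U|<s^{j+1}$, so the child is not
discarded.\qed
\end{itemize}
\end{proof}

A hypothesis can be extended more than $k$ times. The next lemma shows that only
the inner extensions contribute to the exponent of the running time.

\begin{lemma}\label{lem:time}
A call of $\Solve_{j+1}$ makes at most $m^{30s}$ calls of $\Solve_j$. Apart from
these, it takes time $m^{O(s)}\,|V|^{O(1)}$.
\end{lemma}
\begin{proof}
Each hypothesis is replaced at most once, by one outer child and at most $m^{10}$
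inner children. A hypothesis that is not discarded arises from $b<s$ inner steps
and at most $k$ outer steps. It is determined by the child taken in each inner
step, and by the numbers of outer steps before, between and after them. Each player
thus has at most
\[
  \sum_{b<s}m^{10b}(k+1)^{b+1}\le s\,m^{11s}\le m^{12s}
\]
hypotheses. There are at most $m^2$ rounds, with at most $m^{24s}$ tests per round
and $kA|K|\le m^9$ calls per test. This gives at most $m^{24s+11}\le m^{30s}$
calls. All other work is polynomial in the number of hypotheses and in $A|V|$,
since the weights have $O(k+s\log m)$ bits.\qed
\end{proof}

\section{Complexity Results}\label{sec:results}

We now alternate between solving and exploring. Once $s^j>k$, a list can catch a
set of at most $k$ vertices only at an incomplete vertex. The list then tells us
what to explore next.

\begin{theorem}\label{th:main}
Let $k,d\ge2$ and $2\le s\le2k$. Let $J$ be the least integer with $s^J>k$, and
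put $M=m_0^{27^J}$. Here $m_0=d^{O(\log k)}$, and $m_0=k^{O(1)}$ for fixed $d$.
There is a deterministic algorithm that, given $k$, $d$ and $s$, computes a
$k$-verdict for any parity game with $d$ priorities. It explores at most $2kM$
vertices and runs in time $M^{O(s)}$. If $k\ge k^*$, it returns the winner of
$v_0$.
\end{theorem}
\begin{proof}
Start with $V=I=\{v_0\}$ and repeat the following. Compute
$(\omega,L)=\Solve_J(u_0,\emptyset)$ for the current incomplete game. If $\omega$
has now been named $k+1$ times, return $\omega$. Otherwise explore all vertices in
$L\cap I$.

By Proposition~\ref{prop:step} and induction, $\Solve_J$ is a level-$J$ solver.
Suppose that the algorithm returns $\omega$ and that $D$ is a small
$\bar\omega$-dominion. By Lemma~\ref{lem:unfold}, each time $\omega$ is named the
list $L$ $J$-catches $D\cap V$. Since $|D|<s^J$, the set $D$ meets $L\cap I$. The
sets $L\cap I$ of different iterations are disjoint, because explored vertices
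leave $I$. So $|D|\ge k+1$, a contradiction.

There are at most $2k+1$ iterations. Each explores at most $m_J=M$ vertices, and
the last explores none. In particular $|V|\le 1+2k^2M$. Since
$\prod_{j<J}m_j\le M$, Lemma~\ref{lem:time} shows that an iteration takes time
$M^{O(s)}$. Finally, the bounds on $m_0$ follow from Lemma~\ref{lem:separator}.
Padding $Q$ to the size bound given there ensures that the automaton, too, is
built within the stated time.\qed
\end{proof}

The parameter $s$ trades exploration against computation.

\begin{corollary}\label{cor:bounds}
A $k$-verdict for a parity game with $d$ priorities can be computed
deterministically:
\begin{enumerate}[label=(\alph*)]
\item in time $d^{2^{O(\sqrt{\log k})}}$;
\item for fixed $d$ and $\varepsilon>0$, in time $2^{O(k^\varepsilon)}$ while
exploring $k^{O(1)}$ vertices. The constants depend on $d$ and $\varepsilon$.
\end{enumerate}
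\end{corollary}
\begin{proof}
For (a), take $s=2^{\lceil\sqrt{\log k}\rceil}$. Then $J\le\sqrt{\log k}+1$, and
the logarithm of the running time is
$O(s\cdot27^J\log k\log d)=2^{O(\sqrt{\log k})}\log d$.

For (b), assume $\varepsilon\le1$ and take $s=\lceil k^{\varepsilon/2}\rceil$.
Then $J\le 2/\varepsilon+1$, so $M=k^{O(1)}$. The running time is
$k^{O(s)}=2^{O(k^\varepsilon)}$.\qed
\end{proof}

Without a bound on $k^*$, we still obtain a solver that settles on the right answer
early.

\begin{corollary}\label{cor:anytime}
There is a deterministic solver that is given only $d$ and $v_0$, and that outputs
an infinite sequence of players. From some point on, every output is the winner of
$v_0$. The solver can be set to reach this point within the bounds of either part
of Corollary~\ref{cor:bounds}, taken at $k=2k^*$.
\end{corollary}
\begin{proof}
Output a $k$-verdict for $k=2,4,8,\dots$. All verdicts with $k\ge k^*$ equal the
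winner, and the first such $k$ is at most $2k^*$. Reaching it takes at most
$\log(2k^*)$ runs, and the bounds absorb this factor.\qed
\end{proof}

By Proposition~\ref{prop:exponential}, no solver can in general also recognise this
point within these bounds.

\section{Conclusion}

We have separated two tasks that on-the-fly solvers normally perform together.
Finding a dominion of $k$ vertices around a designated vertex can take
exponentially many exploration steps. Identifying its owner, given that it exists,
takes time $d^{k^{o(1)}}$. For a fixed number of priorities, polynomial exploration
and subexponential time can be had together.

These results are theoretical. The exponents are far too large for practical use,
and our model counts single vertices, whereas the symbolic solvers of~\cite{LWW}
explore whole sets at once. We do not know whether a $k$-verdict can be computed in
polynomial or quasi-polynomial time. In our construction the obstacle is that each
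level raises the size of the lists to a constant power. It is also open whether a
similar result holds for dominions that have many vertices but a small decision
diagram.

\end{document}
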